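\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[parfill]{parskip}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Multistage Portfolio Optimization: The Long-Run Efficient Frontier in Conic Market Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
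\maketitle

\begin{abstract}
We solve the vector-valued utility maximization problem in Kabanov's model of proportional transaction costs, to leading order in the horizon, for any number of assets and any size of costs. When quotes are stationary and mixing and utilities have exponential tails with decreasing risk aversion, the rescaled efficient frontier converges to an explicit set. The law of the quotes enters through one function: the exponential rate at which it becomes unlikely that a fixed price system stays consistent with all of them. For a finite Markov chain and exponential utility, the limit is a polyhedron computed from Perron roots.

The frontier is attained by myopic strategies that do not use the law of the market, and an investor who knows every future quote does no better. For a fixed scalarization, we characterize the bounded-above utilities for which foresight is worthless. We also show that, for exponential utility, avoiding liquidation can give a first-order gain in a stationary market, but gives none when prices are geometric random walks.
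\end{abstract}

\section{Introduction}

Explicit solutions are rare in portfolio optimization with proportional transaction costs. The subject goes back to Magill and Constantinides \cite{MC} and to Davis and Norman \cite{DN}. Letting the horizon tend to infinity produced formulas for the two-asset Black--Scholes model, in the work of Dumas and Luciano \cite{DL} and, for exponential utility, of Guasoni and Muhle-Karbe \cite{GMK}. These formulas come from one-dimensional free boundary problems. With more assets, one generally turns to ergodic control \cite{JS}, to expansions for small costs \cite{PST}, or to numerical methods.

In Kabanov's conic model \cite{K99,Sch04}, portfolios are vectors of physical units and need not be liquidated into a numeraire. Hamel and Wang \cite{HW} for one period, and Bassett and L\^e \cite{BL} for several, assign a utility to each asset and optimize the vector of expected utilities. The value of this problem is a set, whose boundary is the efficient frontier. These papers develop duality on a finite probability space, and \cite{BL} names computation as a goal. Vector optimization algorithms can approximate the frontier \cite{LRU,RU}, but the number of scenarios grows exponentially with the horizon. Two basic questions remain. What does the multistage frontier look like? And what does the investor gain by not liquidating?

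In this paper we answer both questions for long horizons. Suppose that the solvency cones $K_1,K_2,\dots$ are stationary and mixing, as in models of exchange rates that revert to a parity. For a price vector $z$ in the unit simplex, put
\[
\kappa(z)=\lim_{T\to\infty}-\frac1T\log\P\big[z\in K_1^+\cap\dots\cap K_T^+\big].
\]
For exponential utility, our main result says that the set of attainable vectors of certainty equivalents per period converges to
\[
\cl\Big(\{r\in\R^d:\ip{z}{r}\le\kappa(z)\text{ for all }z\}-K_0\Big).
\]
Theorem \ref{thm:main} gives the corresponding formula for all utilities whose absolute risk aversion is decreasing and bounded away from zero and infinity. It needs no Markov property, no integrability of prices and no smallness of costs. We know of no earlier closed form for this problem, in its set-valued or scalar version, in a comparable class of multi-asset markets.

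The starting point is the example in \cite{BL}. The dual variables used there lie in all the cones $K_t^+(\omega)$ at once. In general such variables form only a part of the dual cone, the part that belongs to an investor who knows the whole path. We show that in a stationary market this part is asymptotically enough, if the path is revealed after the initial trade. The reason is that a myopic rule, which never consults the law of the market, matches the clairvoyant investor. Theorem \ref{thm:general} identifies the utilities for which this phenomenon occurs at a fixed scalarization. Theorem \ref{thm:walk} shows that random walk prices behave differently: there the problem splits into $d$ classical problems with liquidation. All our results are of first order, and we do not compute corrections.

Several earlier ideas are close to ours. Dempster, Evstigneev and Schenk-Hopp\'e \cite{DES} showed that rebalancing yields growth in stationary markets, even under small costs. Without costs, mean reversion can make exponential certainty equivalents grow superlinearly \cite{GNR,HR}. The function $\kappa$ can be read as a quantitative form of Guasoni's stickiness \cite{G06}. A principal eigenvalue also governs the frictionless robust growth problem of \cite{KR}, and information has no first-order value in the different growth model of \cite{ESS}. Our trading rule is built on Hanson's market maker \cite{Han} and its utility formulation \cite{CP}. Comparing a myopic rule with a blockwise clairvoyant one is an idea of Neely \cite{Neely}. The convex envelope in our formula, and the way it is attained, parallel the theory of repeated games of Blackwell \cite{Bla} and of Aumann and Maschler \cite{AM}.

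Section 2 describes the market and defines $\kappa$, and Section 3 states the optimization problem. Section 4 introduces the trading rules. Section 5 contains the main results. Section 6 treats random walk prices, and Section 7 computes an example in which liquidation is strictly worse.

\section{Preliminaries}

\subsection{Conic Market Model}

Fix $d\ge2$. Inequalities between vectors are componentwise, $e^i$ is the $i$th unit vector, and $\one=(1,\dots,1)$. We write $\Delta$ for the closed unit simplex of $\R^d$ and $\Delta^\circ$ for the set of its strictly positive elements.

\begin{definition}
A \emph{bid-ask matrix} is a matrix $\Pi=(\pi^{ij})$ with positive entries such that $\pi^{ii}=1$ and $\pi^{ij}\le\pi^{ik}\pi^{kj}$. Its \emph{solvency cone} $K(\Pi)$ is generated by the vectors $e^i$ and $\pi^{ij}e^i-e^j$.
\end{definition}

The positive polar cone is $K(\Pi)^+=\{z\in\R^d_+:z_j\le\pi^{ij}z_i\text{ for all }i,j\}$. It contains the rows of $\Pi$, and its nonzero elements are strictly positive.

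A market is an adapted sequence $(\Pi_t)_{t\ge1}$ of bid-ask matrices on a filtered probability space $(\Omega,\cF,(\cF_t)_{t\ge0},\P)$ with $\cF_0$ trivial, together with an initial cone $K_0$. The latter is either the solvency cone of a fixed bid-ask matrix, or $\R^d_+$ if there is no trading at time $0$. We put $K_t=K(\Pi_t)$ for $t\ge1$, and $\Delta_t=K_t^+\cap\Delta$ for $t\ge0$. For $t\ge1$, the set $\Delta_t$ is a nonempty compact subset of $\Delta^\circ$.

Let $L^0(\cF_t;K_t)$ be the set of $\cF_t$-measurable selections of $K_t$. The terminal values of self-financing portfolios with endowment $x_0\in\R^d$ form the set
\[
A_T(x_0)=x_0-K_0-\sum_{t=1}^TL^0(\cF_t;K_t).
\]
We also consider a \emph{clairvoyant} investor, who learns everything just after the initial trade. Her terminal positions form the larger set
\[
\hat A_T(x_0)=x_0-K_0-\sum_{t=1}^TL^0(\cF;K_t).
\]
We do not assume absence of arbitrage.

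\subsection{Stationary Markets}

Our mixing condition is a variant of one half of hypermixing \cite{CK}.

\begin{assumption}\label{ass:mix}
The sequence $(\Pi_t)_{t\ge1}$ is stationary. For every $\alpha>1$ there are $n_0\ge0$ and $C\ge1$ such that
\begin{equation}\label{eq:mix}
\E\prod_{j=1}^m F_j\le C^m\prod_{j=1}^m\|F_j\|_{L^\alpha}
\end{equation}
whenever each $F_j\ge0$ is a measurable function of $(\Pi_t)_{t\in I_j}$, and $I_1,\dots,I_m$ are disjoint finite intervals with at least $n_0$ dates between any two.
\end{assumption}

\begin{proposition}\label{prop:examples}
Assumption \ref{ass:mix} holds if $\Pi_t$ is a fixed measurable function of $\sigma_t$, where $(\sigma_t)_{t\ge1}$ is one of the following.
\begin{enumerate}
\item An i.i.d.\ sequence.
\item A stationary irreducible Markov chain with finitely many states.
\item A stationary Gaussian vector sequence with a continuous, everywhere positive definite spectral density, such as a stable vector autoregression with nondegenerate noise.
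\end{enumerate}
\end{proposition}

\begin{proof}
The first case is clear. In the second, let $\mu$ be the invariant law and $C=1/\min_s\mu(s)$. Given the past, the first state of a block has a law bounded by $C\mu$. So \eqref{eq:mix} holds with $n_0=0$, even for $L^1$ norms.

In the third case we may center the sequence. By \cite[Theorem 1(i)]{CDP}, \eqref{eq:mix} holds with $C=1$ provided that the joint covariance matrix $\Sigma$ of the blocks is at most $\alpha$ times its block diagonal part. Let $S$ be the spectral density. By Fej\'er's theorem there is a trigonometric polynomial $\tilde S$, of some degree $n_0$, with $\alpha^{-1/2}\tilde S\le S\le\alpha^{1/2}\tilde S$. The covariance $\tilde\Sigma$ of the blocks under $\tilde S$ is block diagonal. We have $\Sigma\le\alpha^{1/2}\tilde\Sigma$, and each diagonal block of $\tilde\Sigma$ is at most $\alpha^{1/2}$ times that of $\Sigma$.
\end{proof}

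For $z\in\Delta$ and $\delta\ge0$, define
\[
p_n(z,\delta)=\P\big[\dist(z,\Delta_t)\le\delta\text{ for }t=1,\dots,n\big],\qquad
\kappa_\delta(z)=\liminf_{n\to\infty}-\frac1n\log p_n(z,\delta).
\]
We abbreviate $p_n(z)=p_n(z,0)$ and $\kappa=\kappa_0$, and call $\kappa:\Delta\to[0,\infty]$ the \emph{persistence exponent} of the market.

\begin{lemma}\label{lem:kappa}
Under Assumption \ref{ass:mix}, $-\frac1n\log p_n(z)\to\kappa(z)$, and $\kappa_\delta(z)\uparrow\kappa(z)$ as $\delta\downarrow0$. The function $\kappa$ is lower semicontinuous.
\end{lemma}

\begin{proof}
The interval $\{1,\dots,T\}$ contains $\lfloor T/(n+n_0)\rfloor$ blocks of length $n$ separated by $n_0$ dates. Applying \eqref{eq:mix} to indicators and letting $T\to\infty$ gives
\[
\kappa_\delta(z)\ge\frac{-\alpha^{-1}\log p_n(z,\delta)-\log C}{n+n_0}.
\]
Since the sets $\Delta_t$ are closed, $p_n(z,\delta)\downarrow p_n(z)$ as $\delta\downarrow0$. Let $\delta\downarrow0$, then $n\to\infty$, then $\alpha\downarrow1$. We obtain
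\[
\sup_{\delta>0}\kappa_\delta(z)\ge\limsup_{n\to\infty}-\frac1n\log p_n(z).
\]
The left side is at most the corresponding lower limit, which proves the first two claims. The third follows because $\kappa(z')\ge\kappa_\delta(z)$ whenever $|z'-z|\le\delta$.
\end{proof}

\subsection{Convex Sets and Their Limits}

Convergence of subsets of $\R^d$ is meant in the sense of Painlev\'e and Kuratowski \cite[Chapter 4]{RW}. The set $\liminf B_T$ consists of the limits of sequences $r_T\in B_T$, and $\limsup B_T$ of their cluster points. Both sets are closed, and $B_T\to B$ means that both equal $B$.

For $f:\Delta\to(-\infty,\infty]$, the convex envelope $\conv f(y)$ is the infimum of $\sum_j\theta_jf(z^j)$ over the finite convex combinations $y=\sum_j\theta_jz^j$. We also put
\[
\cW(f)=\{w\in\R^d:\ip zw\le f(z)\text{ for all }z\in\Delta\}.
\]

\begin{lemma}\label{lem:sep}
If $f$ is lower semicontinuous, then
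\[
\cl(\cW(f)-K_0)=\{w:\ip yw\le\conv f(y)\text{ for all }y\in\Delta_0\}.
\]
\end{lemma}

\begin{proof}
The case $f\equiv\infty$ is trivial. Otherwise $\conv f$ is lower semicontinuous, by Carath\'eodory's theorem and compactness, and so is the supremum of its affine minorants. Every affine function on $\Delta$ has the form $\ip\cdot w$. Hence the support function of $\cW(f)$ equals $\conv f$ on $\Delta$. The support function of $\cW(f)-K_0$ agrees with that of $\cW(f)$ on $K_0^+$ and is infinite elsewhere.
\end{proof}

\section{Problem Formulation}

As in \cite{BL}, the utility is a componentwise function $U(x)=(u_1(x_1),\dots,u_d(x_d))$. Each $u_i:\R\to\R$ is concave and strictly increasing. We take it to be bounded above, with supremum normalized to $0$, and put
\[
\ell_i=-u_i,\qquad\psi_i=-\log\ell_i .
\]
The loss $\ell_i$ is convex and grows at least linearly at $-\infty$, and $\psi_i$ is an increasing bijection of $\R$. The problem is
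\begin{equation}\label{prob}\tag{$\mathcal P_T$}
\text{minimize }\ \E[-U(X)]+\R^d_+\quad\text{subject to }X\in A_T(x_0).
\end{equation}
Its value in the lattice of closed convex upper sets is the closure of the union of the objective values. We study this union on a logarithmic scale, through the set
\[
\cR_T=\{r\in\R^d:\text{ some }X\in A_T(x_0)\text{ has }\E\,\ell_i(X_i)\le e^{-Tr_i}\text{ for all }i\}.
\]
We define $\hat\cR_T\supseteq\cR_T$ in the same way from $\hat A_T(x_0)$. When $u_i(x)=-e^{-x}$, the elements of $\cR_T$ are the attainable vectors of certainty equivalents per period.

\begin{assumption}\label{ass:util}
The limits $\tau_i^\pm=\lim_{x\to\pm\infty}x/\psi_i(x)$ exist, and $0<\tau_i^-\le\tau_i^+<\infty$.
\end{assumption}

By l'H\^opital's rule, this holds if $u_i$ is twice differentiable and $-u_i''/u_i'$ is nonincreasing and bounded away from $0$ and $\infty$. The numbers $\tau_i^\pm$ are then the limiting risk tolerances. Under Assumption \ref{ass:util} we put
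\[
g_i(s)=\max(\tau_i^+s,\tau_i^-s),\qquad g(r)=(g_1(r_1),\dots,g_d(r_d)).
\]
Each $g_i$ is subadditive, with slopes between $\underline\tau=\min_i\tau_i^-$ and $\overline\tau=\max_i\tau_i^+$. As $|s|\to\infty$,
\begin{equation}\label{eq:tails}
\psi_i^{-1}(s)=g_i(s)+o(|s|),\qquad\psi_i(g_i(s))=s+o(|s|).
\end{equation}

\section{Myopic Trading}

In this section we construct two trading rules and estimate their outcomes path by path. Both solve a static version of \eqref{prob} at every date.

\begin{lemma}\label{lem:static}
Let $v(s)=-e^{-s/b}$ on $\R$, where $b>0$, or $v(s)=-1/s$ on $(0,\infty)$. Let the components of $x$ lie in the domain of $v$. Then $\sum_iv(x_i')$ has a unique maximizer over $x'\in x-K(\Pi)$, which is a Borel function of $(x,\Pi)$. The vector $z'\in\Delta^\circ$ proportional to $(v'(x_i'))_i$ satisfies
\[
z'\in K(\Pi)^+,\qquad\ip{z'}{x'}=\ip{z'}{x}.
\]
\end{lemma}

\begin{proof}
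Since $v<0$, a competitor that is at least as good as $x$ has $v(x_i')\ge\sum_jv(x_j)$ for each $i$. It also has $\ip w{x'}\le\ip wx$ for a strictly positive $w\in K(\Pi)^+$. So these competitors form a compact subset of the domain. Uniqueness follows from strict concavity, and measurability from \cite[Theorem 14.37]{RW}. The first-order condition is $\ip{z'}{x-x'}\le\ip{z'}{k}$ for all $k\in K(\Pi)$. As $x-x'$ belongs to this cone, both assertions follow.
\end{proof}

The first rule aims at a target $r\in\R^d$ and begins with a trade $-Tk$, where $k\in K_0$. For $z\in\Delta$, let $\phi(z)$ be the unique real number such that
\begin{equation}\label{eq:phi}
c(z):=g(r-\phi(z)\one)+k\quad\text{satisfies}\quad\ip z{c(z)}=0.
\end{equation}
The functions $\phi$ and $c$ are continuous on $\Delta$, because the slopes of the $g_i$ are at least $\underline\tau$.

\begin{definition}\label{def:rule}
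Let $b=\sqrt T$, $\xi_0=0$ and $z_0=\one/d$. For $t=1,\dots,T$, let $\xi_t$ minimize $\sum_ie^{-x_i/b}$ over $x\in\xi_{t-1}-c(z_{t-1})-K_t$, and let $z_t\in\Delta$ be proportional to $(e^{-\xi_{t,i}/b})_i$. The \emph{myopic strategy} for $(r,k)$ is
\[
\vartheta_t=x_0-Tk+\sum_{s=0}^{t-1}c(z_s)+\xi_t,\qquad t=0,\dots,T.
\]
\end{definition}

At each date the investor withdraws from a trading account $\xi$ a portfolio that is worth nothing at the account's marginal prices, and then rebalances the account. The strategy is adapted and self-financing, and $z_t\in\Delta_t$ for $t\ge1$ by Lemma \ref{lem:static}. We write $H(z|z')=\sum_iz_i\log(z_i/z_i')$ for the relative entropy.

\begin{proposition}\label{prop:path}
There is a constant $M$, depending only on $g$, $r$, $k$ and $x_0$, such that on every path
\[
\vartheta_{T,i}\ge g_i\big(Tr_i-J_T-M\sqrt T\big),\qquad\text{where}\quad
J_T=\sum_{t=0}^{T-1}\phi(z_t)-\frac{\sqrt T}{2\overline\tau}\sum_{t=1}^TH(z_t|z_{t-1}).
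\]
\end{proposition}

\begin{proof}
Let $\Phi_t=-b\log\sum_ie^{-\xi_{t,i}/b}$, so that $\xi_{t,i}=\Phi_t-b\log z_{t,i}\ge\Phi_t$. Lemma \ref{lem:static} gives $\ip{z_t}{\xi_t}=\ip{z_t}{\xi_{t-1}-c(z_{t-1})}$. Substituting for $\xi_t$ and $\xi_{t-1}$ yields
\[
\Phi_t-\Phi_{t-1}=bH(z_t|z_{t-1})-\ip{z_t}{c(z_{t-1})}.
\]
Let $B=\max_z\|c(z)\|_\infty$. By \eqref{eq:phi} and Pinsker's inequality,
\[
\ip{z_t}{c(z_{t-1})}=\ip{z_t-z_{t-1}}{c(z_{t-1})}\le B\sqrt{2H(z_t|z_{t-1})}\le\frac b2H(z_t|z_{t-1})+\frac{B^2}b .
\]
Since $\Phi_0=-b\log d$ and $b=\sqrt T$, summation gives
\[
\xi_{T,i}\ge\frac{\sqrt T}2\sum_{t=1}^TH(z_t|z_{t-1})-(\log d+B^2)\sqrt T.
\]
By subadditivity of $g_i$,
\[
\vartheta_{T,i}=x_{0,i}+\sum_{t=0}^{T-1}g_i(r_i-\phi(z_t))+\xi_{T,i}\ge x_{0,i}+g_i\Big(Tr_i-\sum_{t=0}^{T-1}\phi(z_t)\Big)+\xi_{T,i}.
\]
Finally, $g_i(s)+a-a'\ge g_i(s+a/\overline\tau-a'/\underline\tau)$ for $a,a'\ge0$.
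\end{proof}

The second rule reinvests its gains. For $z,z'\in\Delta^\circ$ put
\[
\nu(z)=\sum_i\sqrt{z_i},\qquad D_*(z,z')=\log\frac{\nu(z')\sum_iz_i/\sqrt{z_i'}}{\nu(z)^2}.
\]
By the Cauchy--Schwarz inequality, $D_*\ge0$, with equality exactly when $z=z'$.

\begin{proposition}\label{prop:harm}
Let $\xi_0=\one$ and $z_0=\one/d$. Let $\xi_t$ minimize $\sum_i1/x_i$ over the strictly positive $x\in\xi_{t-1}-K_t$, and let $z_t\in\Delta_t$ be proportional to $(\xi_{t,i}^{-2})_i$. Then
\[
\xi_{T,i}\ge\frac1d\exp\sum_{t=1}^TD_*(z_t,z_{t-1})\qquad\text{for all }i.
\]
\end{proposition}

\begin{proof}
Let $G_t=(\sum_i1/\xi_{t,i})^{-1}$. Then $\xi_{t,i}=G_t\nu(z_t)/\sqrt{z_{t,i}}\ge G_t$. The identity $\ip{z_t}{\xi_t}=\ip{z_t}{\xi_{t-1}}$ of Lemma \ref{lem:static} becomes $G_t=G_{t-1}\exp D_*(z_t,z_{t-1})$, and $G_0=1/d$.
\end{proof}

\section{The Long-Run Frontier}

For $r\in\R^d$ and $z\in\Delta$, define
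\[
f_r(z)=-\big\langle z,\,g(r-\kappa(z)\one)\big\rangle,
\]
with $f_r(z)=\infty$ if $\kappa(z)=\infty$. This function is lower semicontinuous by Lemma \ref{lem:kappa}. To interpret it, consider the event that $z$ remains consistent with the quotes up to time $T$. Its probability is about $e^{-T\kappa(z)}$. To meet the target $r$, the investor needs about $Tg(r-\kappa(z)\one)$ on this event, and that portfolio costs $-Tf_r(z)$. Our main result says that these events are the only obstacles.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:mix} and \ref{ass:util} hold. For every $x_0\in\R^d$, both $\cR_T$ and $\hat\cR_T$ converge to
\begin{equation}\label{eq:limit}
\cR=\{r\in\R^d:\conv f_r(y)\ge0\text{ for all }y\in\Delta_0\}.
\end{equation}
This set is the closure of the set of all $r$ for which some $k\in K_0$ satisfies
\begin{equation}\label{eq:feas}
\ip zk\le f_r(z)\qquad\text{for all }z\in\Delta .
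\end{equation}
For each such pair $(r,k)$, the myopic strategy satisfies
\begin{equation}\label{eq:attain}
\liminf_{T\to\infty}-\frac1T\log\E\,\ell_i(\vartheta_{T,i})\ge r_i,\qquad i=1,\dots,d.
\end{equation}
\end{theorem}

The myopic strategies therefore form an asymptotic infimizer of \eqref{prob} in all these markets at once. Moreover, replacing $r$ by $r+s\one$ does not change the function $c$ in \eqref{eq:phi}. So each strategy attains every point $r+s\one$ that \eqref{eq:feas} allows, although the investor does not know which points these are.

The proof rests on the following estimate. It says that a price path which pays heavily for moving is, on the exponential scale, no more likely to fit the quotes than a constant one.

\begin{lemma}\label{lem:key}
Let Assumption \ref{ass:mix} hold. Let $\phi:\Delta\to\R$ be continuous, and let $D:\Delta^\circ\times\Delta^\circ\to[0,\infty)$ be continuous and vanish exactly on the diagonal. For $a>0$ put
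\[
Y_T^a=\max\Big\{\sum_{t=1}^T\phi(z_t)-a\sum_{t=2}^TD(z_t,z_{t-1}):z_t\in\Delta_t\text{ for }t=1,\dots,T\Big\}.
\]
Then
\[
\lim_{a\to\infty}\limsup_{T\to\infty}\frac1T\log\E\,e^{Y_T^a}\le\sup_{z\in\Delta}\big(\phi(z)-\kappa(z)\big).
\]
\end{lemma}

\begin{proof}
The variable $Y_n^a$ is an upper semicontinuous function of $(\Pi_1,\dots,\Pi_n)$. It is nonincreasing in $a$, and at most $n\|\phi\|_\infty$. Put
\[
N_n=\max\{e^{n\phi(z)}:z\in\Delta_1\cap\dots\cap\Delta_n\},
\]
with $N_n=0$ if the intersection is empty. We claim that $e^{Y_n^a}\downarrow N_n$ as $a\to\infty$. Constant paths show that $e^{Y_n^a}\ge N_n$. If $Y_n^a$ stays bounded below, then $\sum_tD(z_t,z_{t-1})\to0$ along the maximizing paths. By compactness, these paths cluster at a constant path in the intersection, which proves the claim.

Fix a real number $L>\sup(\phi-\kappa)$. By Lemma \ref{lem:kappa}, each $z\in\Delta$ has a radius $\delta>0$ with
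\[
\max\{\phi(z'):z'\in\Delta,\ |z'-z|\le\delta\}-\kappa_\delta(z)<L.
\]
Cover $\Delta$ by finitely many such balls, with centers $z^j$, radii $\delta_j$ and maxima $\phi_j$. If the maximizer in $N_n$ lies in the $j$th ball, then $\dist(z^j,\Delta_t)\le\delta_j$ for all $t\le n$. Therefore
\begin{equation}\label{eq:laplace}
\E N_n\le\sum_je^{n\phi_j}p_n(z^j,\delta_j)\le e^{nL}\qquad\text{for all large }n.
\end{equation}

Now fix $\alpha>1$, with its constants $n_0$ and $C$. Place $m=\lfloor T/(n+n_0)\rfloor$ blocks of length $n$ in $\{1,\dots,T\}$, separated by $n_0$ dates. Since $D\ge0$, the variable $Y_T^a$ is at most $(T-mn)\|\phi\|_\infty$ plus the sum of the $m$ copies of $Y_n^a$ formed on these blocks. By \eqref{eq:mix} and stationarity,
\[
\limsup_{T\to\infty}\frac1T\log\E\,e^{Y_T^a}\le\frac{n_0\|\phi\|_\infty+\log C+\log\|e^{Y_n^a}\|_{L^\alpha}}{n+n_0}.
\]
As $a\to\infty$, the norm on the right tends to $\|N_n\|_{L^\alpha}$ by bounded convergence. By \eqref{eq:laplace}, for large $n$,
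\[
\log\|N_n\|_{L^\alpha}\le\frac n\alpha\big((\alpha-1)\|\phi\|_\infty+L\big).
\]
Let $n\to\infty$ and then $\alpha\downarrow1$. The limit in the statement is at most $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cR'$ be the set of $r$ for which some $k\in K_0$ satisfies \eqref{eq:feas}. We prove \eqref{eq:attain} and the chain of inclusions
\[
\cR\subseteq\cl\cR'\subseteq\liminf\cR_T\subseteq\limsup\hat\cR_T\subseteq\cR .
\]
The third inclusion is trivial.

\emph{First inclusion.} Let $r\in\cR$ and $\varepsilon>0$. By Lemma \ref{lem:sep}, $0\in\cl(\cW(f_r)-K_0)$. Hence there is $k\in K_0$ such that, for all $z\in\Delta$,
\[
\ip zk\le f_r(z)+\varepsilon\underline\tau\le f_{r-\varepsilon\one}(z).
\]
Thus $r-\varepsilon\one\in\cR'$.

\emph{Second inclusion.} It suffices to prove \eqref{eq:attain}. Comparison with \eqref{eq:phi} shows that \eqref{eq:feas} is equivalent to $\phi\le\kappa$. Apply Lemma \ref{lem:key} with this $\phi$ and $D=H$. For each fixed $a$, the variable $J_T$ of Proposition \ref{prop:path} satisfies $J_T\le Y_T^a+2\|\phi\|_\infty$ as soon as $\sqrt T\ge2\overline\tau a$. Therefore $\E\,e^{J_T}\le e^{o(T)}$.

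Put $J_T^+=\max(J_T,0)$, which lies in $[0,T\|\phi\|_\infty]$. Proposition \ref{prop:path} and \eqref{eq:tails} give
\[
\psi_i(\vartheta_{T,i})\ge\psi_i\big(g_i(Tr_i-J_T^+-M\sqrt T)\big)\ge Tr_i-J_T^+-o(T),
\]
where the error term is deterministic. Consequently
\[
\E\,\ell_i(\vartheta_{T,i})\le e^{-Tr_i+o(T)}\big(1+\E\,e^{J_T}\big)\le e^{-Tr_i+o(T)}.
\]

\emph{Fourth inclusion.} Suppose that $r^T\in\hat\cR_T$ and $r^T\to r$ along a subsequence. Let $X\in\hat A_T(x_0)$ witness $r^T\in\hat\cR_T$, and let $-k^T\in-K_0$ be its initial trade. Fix $z$ with $\kappa(z)<\infty$. The event $E=\{z\in\Delta_1\cap\dots\cap\Delta_T\}$ has probability $p_T(z)>0$, so $z\in\Delta^\circ$. On $E$, no trade after time $0$ increases wealth valued at $z$, and so
\begin{equation}\label{eq:frozen}
\ip zX\le\ip z{x_0-k^T}\qquad\text{on }E.
\end{equation}
The negative parts of the $X_i$ are integrable because the $\ell_i(X_i)$ are. By \eqref{eq:frozen}, $X$ is then integrable on $E$. Jensen's inequality gives $\ell_i(\E[X_i|E])\le e^{-Tr_i^T}/p_T(z)$. With \eqref{eq:frozen}, this implies
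\[
\sum_iz_i\,\psi_i^{-1}\big(Tr_i^T+\log p_T(z)\big)\le\ip z{x_0-k^T}.
\]
By Lemma \ref{lem:kappa} and \eqref{eq:tails}, the left side is $-Tf_r(z)+o(T)$.

Now let $y=\sum_j\theta_jz^j\in\Delta_0$ be a convex combination of points with $\kappa(z^j)<\infty$. Average the last inequality over $j$, and use $\ip y{k^T}\ge0$. Dividing by $T$ and passing to the limit gives $\sum_j\theta_jf_r(z^j)\ge0$. Hence $\conv f_r\ge0$ on $\Delta_0$.
\end{proof}

The formula is simplest for the utility used in the example of \cite{BL}.

\begin{corollary}\label{cor:exp}
Let Assumption \ref{ass:mix} hold, and let $u_i(x)=-e^{-x}$ for all $i$. Then
\[
\cR=\cl(\cW(\kappa)-K_0)=\{r:\ip yr\le\conv\kappa(y)\text{ for all }y\in\Delta_0\}.
\]
Suppose in addition that $\Pi_t=\Pi(\sigma_t)$, for a stationary irreducible finite Markov chain with transition matrix $P$. For a nonempty set $S$ of states, let $\rho_S$ be the spectral radius of the principal submatrix $P_S$. Then $\cR$ is the polyhedron
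\begin{equation}\label{eq:perron}
\cR=\Big[\bigcap_{S:\,\rho_S>0}\Big(-(\log\rho_S)\one-\sum_{s\in S}K(\Pi(s))\Big)\Big]-K_0 .
\end{equation}
\end{corollary}

\begin{proof}
Here $f_r(z)=\kappa(z)-\ip zr$, so the first statement follows from \eqref{eq:limit} and Lemma \ref{lem:sep}. For the second, let $S(z)=\{s:z\in K(\Pi(s))^+\}$. Then $p_n(z)$ is the probability that the chain stays in $S(z)$ for $n$ dates. The invariant law is strictly positive, so Gelfand's formula gives $\kappa(z)=-\log\rho_{S(z)}$, where $\rho_\emptyset=0$. Since $\rho_S$ increases with $S$, a vector $r$ belongs to $\cW(\kappa)$ if and only if, for every $S$ with $\rho_S>0$,
\[
\ip z{r+(\log\rho_S)\one}\le0\qquad\text{for all }z\in\bigcap_{s\in S}K(\Pi(s))^+ .
\]
The bipolar theorem for polyhedral cones gives \eqref{eq:perron}. No closure is needed, because a sum of polyhedra is a polyhedron.
\end{proof}

Each set in the intersection is a static frontier, for an investor who can use the best quotes in $S$, shifted by the rate at which the chain leaves $S$. If all entries of $P$ are positive, the chain may instead start at time $0$ from any fixed state. The law of $(\sigma_t)_{t\ge1}$ then has a density bounded above and below with respect to the stationary law, so the limit is unchanged.

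We now drop Assumption \ref{ass:util} and consider a fixed scalarization of \eqref{prob}. Positive weights can be absorbed into the $u_i$, so we put
\[
V_T=\inf_{X\in A_T(x_0)}\sum_i\E\,\ell_i(X_i),
\]
and define $\hat V_T$ in the same way from $\hat A_T(x_0)$.

\begin{theorem}\label{thm:general}
Let $K_0=\R^d_+$, and fix $U$ and $x_0$. The following are equivalent.
\begin{enumerate}
\item For all $i$ and all $\gamma>0$, $x^\gamma\ell_i(x)\to0$ as $x\to\infty$.
\item In every market satisfying Assumption \ref{ass:mix}, $-\frac1T\log V_T\to\min_\Delta\kappa$.
\item In every such market, $-\frac1T\log V_T$ and $-\frac1T\log\hat V_T$ have a common limit.
\end{enumerate}
When these conditions hold, the single rule of Proposition \ref{prop:harm} attains the rate $\min_\Delta\kappa$.
\end{theorem}

\begin{proof}
On the event in \eqref{eq:frozen}, some component of $X$ is at most $\max_jx_{0,j}$. Hence there is a constant $C_0>0$ with
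\begin{equation}\label{eq:lower}
V_T\ge\hat V_T\ge C_0\,p_T(z)\qquad\text{for all }z\in\Delta.
\end{equation}
Assume the first condition. Take $\xi$ from Proposition \ref{prop:harm} and put $X=x_0-\one+\xi_T\in A_T(x_0)$. For each $\gamma>0$ there is $C_\gamma$ with $\ell_i(x_{0,i}-1+s/d)\le C_\gamma s^{-\gamma}$ for all $s\ge1$. So $\ell_i(X_i)\le C_\gamma e^{Y_T^\gamma}$, where $Y_T^\gamma$ is formed with $\phi=0$ and $D=D_*$. Letting $\gamma\to\infty$ in Lemma \ref{lem:key} gives
\[
\liminf_{T\to\infty}-\frac1T\log\sum_i\E\,\ell_i(X_i)\ge\min_\Delta\kappa .
\]
Together with \eqref{eq:lower}, this proves the other two conditions and the last assertion.

Conversely, suppose that the first condition fails, say for $i=1$. Then there is $\gamma>0$ such that $\ell_1(x)\ge x^{-\gamma}$ for arbitrarily large $x$. Choose $\delta>0$ with $(2\gamma+2)\delta<\log2$, and an integer $m\ge2$ with $\log2\le(m-1)\delta$. Put $\eta=1/(2^m-1)$.

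Consider the following market, with its natural filtration. Assets $2,\dots,d$ exchange with one another at par. Their common bid-ask interval in units of asset $1$ is $[1,2-\eta]$ or $[2+\eta,3]$, according to independent tosses of a fair coin. Then $\min\kappa=\log2$. On every nonconstant sequence of tosses we have $\sum_tK_t=\R^d$, so $\hat V_T=O(2^{-T})$. By \eqref{eq:lower}, $-\frac1T\log\hat V_T\to\log2$. It remains to show that $V_T\ge2^{-T}e^{\delta T}$ for infinitely many $T$.

Let $j_t$ be the length of the current run of equal tosses. Up to and including the first time that $j_t=m$, put $\zeta_t=1$ and $s_t=2\mp(2^{j_t}-1)\eta$, with the minus sign in the low state. After that time keep $s_t$ fixed. Double $\zeta_t$ at each repetition of the state, and set it to $0$ when the state changes. Then
\[
Z_t=\zeta_t\,(1,s_t,\dots,s_t),\qquad Z_0=(1,2,\dots,2),
\]
is a martingale with $Z_t\in K_t^+$. Let $B$ be the event that no run of length $m$ occurs by time $T$. On $B$ we have $\zeta_T=1$. Forcing a change of state every $m-1$ dates shows that $\P[B]\ge2^{-T/(m-1)}\ge e^{-\delta T}$.

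Suppose that $X\in A_T(x_0)$ has $\sum_i\E\,\ell_i(X_i)\le2^{-T}e^{\delta T}$. Every path has probability $2^{-T}$, so $\ell_i(X_i)\le e^{\delta T}$ everywhere. Hence $X\ge-C_1e^{\delta T}\one$, with $C_1>0$ independent of $T$. The budget inequality $\E\ip{Z_T}X\le\ip{Z_0}{x_0}$ gives
\[
\P[B]\,\E[X_1|B]\le\E\ip{Z_T}{X+C_1e^{\delta T}\one}\le C_2e^{\delta T}.
\]
By Jensen's inequality, $\E\,\ell_1(X_1)\ge e^{-\delta T}\ell_1(C_2e^{2\delta T})$. Now take a large $x$ with $\ell_1(x)\ge x^{-\gamma}$, and the $T$ for which $C_2e^{2\delta T}\le x<C_2e^{2\delta(T+1)}$. We obtain
\[
2^{-T}e^{\delta T}\ge C_3\,e^{-(2\gamma+1)\delta T},
\]
with $C_3>0$ independent of $T$. This is false for large $T$, so no such $X$ exists at these horizons.
\end{proof}

In particular, the formula of Theorem \ref{thm:general} fails for utilities with a power tail at $+\infty$. We do not determine the rate for those utilities.

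\section{Liquidation and Random Walk Prices}

In this section $u_i(x)=-e^{-x}$ for all $i$. An investor confined to the classical theory would split the endowment among $d$ accounts and liquidate the $i$th account into asset $i$. We call $X$ \emph{liquidating} if there are $x^1,\dots,x^d\in\R^d$ such that
\[
\sum_ix^i\in x_0-K_0,\qquad X_ie^i\in A_T(x^i)\quad\text{for all }i.
\]
Let $\cR_T^{\rm liq}\subseteq\cR_T$ be the set of rates attained by liquidating positions.

We compare the two sets in the standard nonstationary model. Products and quotients of vectors are taken componentwise. Let $R_1,R_2,\dots$ be i.i.d.\ vectors with finite support in $(0,\infty)^d$, which generate the filtration. Put $S_0=\one$ and $S_t=R_1\cdots R_t$. For a fixed bid-ask matrix $\Pi$, let
\[
\pi_t^{ij}=\pi^{ij}S_{t,j}/S_{t,i},\qquad t\ge0,
\]
so that $K_t^+=S_tK_0^+$. We assume that $\one$ lies in the interior $O$ of the convex cone generated by the support of $R_1$. This says that the frictionless market has no arbitrage and no redundant asset. The classical values are
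\[
v_T^i=\sup\{-\log\E\,e^{-Y}:Ye^i\in A_T(0)\}.
\]

\begin{theorem}\label{thm:walk}
The limits $h_i=\lim_Tv_T^i/T$ exist and are finite. Both $\cR_T$ and $\cR_T^{\rm liq}$ converge to $h-K_0$, where $h=(h_1,\dots,h_d)$.
\end{theorem}

\begin{proof}
For $v\in O$, choose a strictly positive function $q_v$ with $\E[q_v(R_1)R_1]=v$. Let $\mathcal Z_T$ be the set of martingales $(Z_t)_{t=0}^T$ with $Z_t\in K_t^+$ and $Z_0\in\Delta_0$. If $(w_t)$ is predictable, takes values in $\Delta_0$ and has $w_{t-1}/w_t\in O$, then
\begin{equation}\label{eq:steer}
Z_t=S_tw_t\prod_{s=1}^tq_{w_{s-1}/w_s}(R_s)
\end{equation}
belongs to $\mathcal Z_T$. For $Z\in\mathcal Z_T$, let $Q^j$ be the law with density $Z_{T,j}/Z_{0,j}$.

The cone $A_T(0)$ is polyhedral, and $X\in A_T(0)$ if and only if $\E\ip{Z_T}X\le0$ for all $Z\in\mathcal Z_T$. For each $i$, the laws $Q^i$ form a compact convex set. The minimax theorem and the Gibbs formula $H(Q|\P)=\sup_Y\{-\log\E\,e^{-Y}-\E_QY\}$ therefore give
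\begin{equation}\label{eq:entropy}
v_T^i=\min_{Z\in\mathcal Z_T}H(Q^i|\P).
\end{equation}
Let $e^{-\beta}$ be the smallest probability of a value of $R_1$. Every law on $t$ consecutive returns has relative entropy at most $t\beta$, so $0\le v_T^i\le T\beta$. After any date, the market is an independent copy of the original one, once the units of the assets other than $i$ are rescaled. Concatenating strategies shows that $v_T^i$ is superadditive. Hence $h_i$ exists, and $v_T^i\le Th_i$.

For $k\in K_0$, give the $i$th account the endowment $(x_{0,i}-Tk_i)e^i$ and add a strategy that is nearly optimal for $v_T^i$. This shows that $h-K_0\subseteq\liminf\cR_T^{\rm liq}$.

For the converse, fix $y\in\Delta_0$ and $\varepsilon>0$. The Gibbs formula and the budget inequality give
\begin{equation}\label{eq:weak}
T\ip yr\le\ip y{x_0}+\sum_jy_jH(Q^j|\P)
\end{equation}
for all $r\in\cR_T$ and all $Z\in\mathcal Z_T$ with $Z_0=y$. We construct such a $Z$ in three phases.

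During the first $n$ dates, use \eqref{eq:steer} with $w_t=y$. Under $Q^j$, these returns are i.i.d.\ with density $q_\one(R)R_j$. The $d$ densities are distinct, because the support of $R_1$ spans $\R^d$. By the law of large numbers, we can fix $n$ and an $\cF_n$-measurable index $\iota$ such that $Q^j[\iota\ne j]\le\varepsilon$ for every $j$.

Since $\Delta_0$ is a compact convex subset of $\Delta^\circ$, there is $m$ such that any two of its points are joined by $m$ equal steps with $w_{t-1}/w_t\in O$. Let $Z^{(i)}$ attain \eqref{eq:entropy} for the horizon $T-n-m$. During the next $m$ dates, use \eqref{eq:steer} to move $w_t$ from $y$ to $Z_0^{(\iota)}$.

In the last phase, let $Z_{n+m+t}$ be the product of $Z_{n+m}/Z_0^{(\iota)}$ and $Z_t^{(\iota)}$, the latter evaluated on the remaining returns. The first factor is a positive multiple of $S_{n+m}$, so $Z\in\mathcal Z_T$. The chain rule for relative entropy gives
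\[
H(Q^j|\P)\le(n+m)\beta+Th_j+\varepsilon T\beta .
\]
Insert this in \eqref{eq:weak}, and let $T\to\infty$ and then $\varepsilon\downarrow0$. Every $r\in\limsup\cR_T$ satisfies $\ip y{r-h}\le0$ for all $y\in\Delta_0$, that is, $r\in h-K_0$.
\end{proof}

This model also shows that stationarity cannot be dropped from Theorem \ref{thm:main}. If every price move exceeds the spread, in the sense that $K_1^+\cap K_2^+=\{0\}$, then $\hat\cR_T=\R^d$ for all $T\ge2$, while $h-K_0\ne\R^d$.

\section{An Example}

We finish with a stationary market in which liquidation causes a first-order loss. There are two assets, with $u_1(x)=u_2(x)=-e^{-x}$. At the dates $t\ge1$, the bid-ask interval of asset $2$ in units of asset $1$ is drawn independently from the following table. We write $z=(1-\theta,\theta)$, so that the price $s$ corresponds to $\theta=s/(1+s)$.
\[
\begin{array}{c|c|c|c}
\text{interval for }s&\text{probability}&\text{interval for }\theta&\kappa\\ \hline
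{[1/4,\,1/3]}&1/7&[1/5,\,1/4]&\log\frac72+\log2\\[2pt]
{[2/3,\,3/2]}&2/7&[2/5,\,3/5]&\log\frac72\\[2pt]
{[3,\,4]}&4/7&[3/4,\,4/5]&\log\frac72-\log2
\end{array}
\]
Outside these intervals $\kappa$ is infinite. The convex envelope of $(\kappa-\log\frac72)/\log2$, as a function of $\theta$, is the linear interpolation of the points
\[
(1/5,1),\qquad(2/5,0),\qquad(3/4,-1),\qquad(4/5,-1).
\]
Each of its three affine pieces gives a vertex of $\cW(\kappa)$. By Corollary \ref{cor:exp}, if there is no trading at time $0$, the limit $\cR$ is the unbounded polygon with vertices
\[
\Big(\log\frac72\Big)\one+(\log2)\,w,\qquad w\in\Big\{(2,-3),\ \Big(\frac87,-\frac{12}7\Big),\ (-1,-1)\Big\}.
\]

Suppose instead that the assets exchange at par at time $0$, so that $\Delta_0=\{(\frac12,\frac12)\}$. The envelope equals $-2/7$ at $\theta=1/2$, and therefore
\[
\cR=\Big\{r:r_1+r_2\le2\log\frac72-\frac47\log2\Big\}.
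\]

We compare this with a liquidating investor who attains $r\in\cR_T^{\rm liq}$. Let $\tilde x^i$ be the position of the $i$th account after time $0$. Take $z=(1,s)$ with $s$ in one of the three intervals, and write $\kappa(s)$ for the corresponding entry of the table. That interval is quoted at all $T$ dates with probability $e^{-T\kappa(s)}$. On this event $z_iX_i\le\ip z{\tilde x^i}$, so
\[
Tz_i\big(r_i-\kappa(s)\big)\le\ip z{\tilde x^i}.
\]
For $i=1$, average this over $s=2/3$ and $s=3$ with weights $6/7$ and $1/7$. For $i=2$, average it over $s=1/4$ and $s=3$ with weights $8/11$ and $3/11$. In both cases the mean of $z$ is $\one$. We find
\[
r_1\le\log\frac72-\frac17\log2+\frac{\ip\one{\tilde x^1}}T,\qquad
r_2\le\log\frac72-\frac7{11}\log2+\frac{\ip\one{\tilde x^2}}T .
\]
Since $\ip\one{\tilde x^1+\tilde x^2}\le\ip\one{x_0}$, every point of $\limsup\cR_T^{\rm liq}$ satisfies
\[
r_1+r_2\le2\log\frac72-\frac{60}{77}\log2 .
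\]
In this market, liquidation lowers the best total certainty equivalent by at least $\frac{16}{77}\log2$ per period in the long run. By Theorem \ref{thm:walk}, no loss of this order occurs when prices are geometric random walks.

\end{document}
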